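# Dropping and halving the correction terms in the group-theoretic Zhang–Yeung inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zhang–Yeung inequality bounds the failure of Ingleton's inequality by a sum of three conditional mutual informations. Nieuwboer and Pathirana (2026) proved it directly for subgroups of a finite group. We study how much of this correction is needed.

Of the 24 elementary conditional independence statements on four variables, exactly 21 individually force Ingleton's inequality for subgroups. The other three do not force it even jointly. The corresponding assertion for random variables is false, so the Chan–Yeung correspondence does not extend to conditional inequalities. As a consequence, we obtain a network on which group codes with exactly independent messages need a constant factor more capacity than general zero-error codes.

We also prove, for all finite groups and all finite-valued random variables, that any two correction terms can be halved if the third is doubled. The Zhang–Yeung inequality is the average of these three inequalities. The coefficient 1/2 is optimal in a symmetrized form of the product-set inequality of Nieuwboer and Pathirana. In the corresponding entropy inequality, the common coefficient of the two halved terms cannot be lowered below 0.409.

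## 1 Introduction

The dimensions of four subspaces and their sums obey Ingleton's inequality [Ing71], but entropies need not. Let $X_1,\dots,X_4$ be finite-valued random variables. We abbreviate $I(X_i:X_j\mid X_S)$ to $I(i:j|S)$ and take logarithms to base 2. Ingleton's inequality is the assertion that
$$
\Box=I(3:4|1)+I(3:4|2)+I(1:2)-I(3:4)
$$
is nonnegative. Put
$$
d_1=I(3:4|1),\qquad d_2=I(3:4|2),\qquad d_3=I(1:4|3),\qquad d_4=I(1:3|4).
$$
The first unconditional non-Shannon inequality, due to Zhang and Yeung [ZY98], repairs Ingleton's inequality with three correction terms:
$$
\Box+d_1+d_3+d_4\ge 0. \tag{ZY}
$$

Subgroups $G_1,\dots,G_n$ of a finite group $G$ define random variables $X_i=gG_i$, where $g\in G$ is uniform. Their entropies are $H(X_S)=\log(|G|/|G_S|)$, with $G_S=\bigcap_{i\in S}G_i$. Tuples that arise in this way, up to relabelling of values, are called *group-characterizable*. Chan and Yeung [CY02] proved that a linear entropy inequality holds for all finite-valued random variables if and only if it holds for all group-characterizable ones.

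Nieuwboer and Pathirana [NP26] recently proved (ZY) for subgroups using averaging operators. We use the same operators to ask how far (ZY) can be improved.

The first question is when the correction can be dropped altogether. There are 24 *elementary* quantities $I(i:j|S)$, where $\{i,j\}$ is a pair and $S\subseteq\{1,2,3,4\}\setminus\{i,j\}$.

**Theorem 1.1.** *Let $G_1,\dots,G_4$ be subgroups of a finite group. If any elementary quantity other than*
$$
I(3:4|1),\qquad I(3:4|2),\qquad I(3:4|12)
$$
*is zero, then $\Box\ge0$. These three quantities can all be zero while $\Box<0$.*

Fourteen of the 21 cases follow from Shannon's inequalities. For arbitrary random variables, every further conditional Ingleton inequality of this type needs two hypotheses [Stu21, Boe24].

For a concrete contrast, let $X_1,X_2$ be independent uniform bits, and let $X_3$ and $X_4$ be their maximum and minimum. In this well-known example
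$$
I(1:2)=d_1=d_2=0,\qquad \Box=\tfrac32-2\eta<0,\qquad\text{where }\eta=2-\tfrac34\log 3. \tag{1.1}
$$
By Theorem 1.1, no finite group has this pattern of conditional independences.

Other sufficient conditions for Ingleton's inequality in groups appear in [MTH17, Cra25], and the example proving the last sentence of the theorem is due to Mao and Hassibi [MH09]. Our contribution here is the complete list and its consequences.

One consequence concerns network coding. Consider an acyclic network with prescribed message rates and edge capacities. A *code with overhead $\varepsilon$* consists, for some $t>0$, of the following:

- independent uniform messages, each of at least $t$ times its rate in bits;
- edge symbols, each of at most $(1+\varepsilon)t$ times the edge's capacity in bits, and each a function of the information at the edge's tail.

Every sink must decode its demands without error. A *group code* is a code whose messages and symbols are jointly group-characterizable.

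**Theorem 1.2.** *There is a network with four messages that admits codes with overhead $\varepsilon$ for every $\varepsilon>0$, but no group code with overhead $\varepsilon\le0.007$.*

Approximating arbitrary codes through the Chan–Yeung construction, as in [Cha05], leaves a small dependence between the messages. Theorem 1.2 shows that this dependence cannot always be removed. Exact independence is part of the definition of group network codes in [MTH17].

For subgroups, Theorem 1.1 removes the whole correction if $d_3=0$ or $d_4=0$, but not if $d_1=0$. In that case half of it can be removed, as a result of an unconditional inequality.

To state it, we recall that the proof in [NP26] gives more than (ZY). Define
$$
\theta=\frac{|G_1G_2\cap G_3G_4|}{|G_3G_4|},\qquad
\theta'=\frac{|G_1G_2\cap G_4G_3|}{|G_3G_4|}.
$$
Before its last estimate, that proof shows $\Box+d_1+d_3+d_4\ge\log(1/\theta)$. By symmetry, the right-hand side may be replaced by $\frac12\log\frac1{\theta\theta'}$.

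**Theorem 1.3.** *For all finite-valued random variables and every ordering $(i,j,k)$ of $\{1,3,4\}$,*
$$
\Box+2d_i+\tfrac12d_j+\tfrac12d_k\ge0. \tag{1.2}
$$
*For subgroups of a finite group one has, moreover,*
$$
\Box+2d_1+\tfrac12d_3+\tfrac12d_4\ \ge\ \tfrac12\log\frac1{\theta\theta'}. \tag{1.3}
$$

The average of the three inequalities (1.2) is (ZY). Together they say that
$$
-\Box\le\tfrac12(d_1+d_3+d_4)+\tfrac32\min(d_1,d_3,d_4),
$$
which improves (ZY) unless $d_1=d_3=d_4$. In terms of subgroup orders, the case $i=1$ reads
$$
|G_{13}|^7|G_{14}|^7|G_{34}|^4|G_{23}|^2|G_{24}|^2\le|G_1|^4|G_3|^3|G_4|^3|G_{12}|^2|G_{134}|^8|G_{234}|^2 .
$$

Dougherty, Freiling and Zeger [DFZ11] showed by computer that (ZY) is implied by stronger inequalities. The closest earlier results we know are their inequality (50) and the series of Matúš [Mat07]:
$$
\Box+d_1+\tfrac12d_3+d_4+\tfrac32I(1:2|3)\ge0,
$$
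$$
s\Box+d_3+\tfrac{s(s+1)}2(d_1+d_4)\ge0\qquad(s=1,2,\dots).
$$
The first halves one term at the price of a new term. When $d_1=0$ and $d_3=d_4$, the second gives no more than (ZY), whereas (1.2) gains a factor of two. We have not found (1.2) in the literature, although we have not tested it by linear programming against the full computer-generated lists.

The next theorem limits any further improvement.

**Theorem 1.4.** *Let $\alpha_1,\alpha_3,\alpha_4$ be real numbers, and put $D=\Box+\alpha_1d_1+\alpha_3d_3+\alpha_4d_4$.*

1. *If $D\ge\frac12\log\frac1{\theta\theta'}$ for all quadruples of subgroups of finite groups, then $\alpha_3\ge\frac12$ and $\alpha_4\ge\frac12$.*
2. *If $D\ge0$ for all such quadruples, then*
$$
\frac{\alpha_3+\alpha_4}2\ge\frac{\log(9/8)}{\log(4/3)}>0.409
\qquad\text{and}\qquad
\alpha_1\log\tfrac98+(\alpha_3+\alpha_4)\log\tfrac43\ge\log\tfrac32 .
$$

Thus both coefficients $1/2$ in (1.3) are optimal, however much the other coefficients are increased. In the entropy inequality, with $\alpha_1$ unrestricted, the best common coefficient of $d_3$ and $d_4$ lies between $0.409$ and $1/2$. When that common coefficient is $1/2$, the best coefficient of $d_1$ lies between 1 and 2. We do not determine these two numbers.

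Finally, [NP26] observes that the natural copy construction has a sample space that is usually not a group. We show that no other construction avoids this. Recall that $R$ is an *$X_3$-copy of $X_2$ over $X_1$* if $(X_1,R)$ has the law of $(X_1,X_2)$ and $I(X_2X_3:R\mid X_1)=0$.

**Theorem 1.5.** *Let $X_1,X_2,X_3$ come from subgroups $G_1,G_2,G_3$ of a finite group, and let $R$ be an $X_3$-copy of $X_2$ over $X_1$. Then $(X_1,X_2,X_3,R)$ is group-characterizable, by any finite group, if and only if $G_1G_2=G_2G_1$.*

Our proofs combine the trace positivity of [NP26] with coefficientwise comparison in the group algebra. The factor of two in Theorem 1.3 comes from a Cauchy–Schwarz step analogous to the bound $E(A,B)^2\le E(A)E(B)$ for additive energies. A different spectral approach to Ingleton's inequality, based on expansion, is due to Matveev and Romashchenko [MR26].

## 2 Preliminaries

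We identify elements of $\mathbb R[G]$ with functions on $G$. Put $x^*(g)=x(g^{-1})$ and $\tau(x)=x(e)$. Then $\tau$ is the normalized trace of the regular representation, and
$$
\tau(x^*y)=\sum_gx(g)y(g).
$$
We write $x\le y$ for coefficientwise inequality. It is preserved by $\tau$ and by multiplication with elements that have nonnegative coefficients.

For a subgroup $H$, let $\Phi_H=|H|^{-1}\sum_{h\in H}h$. We abbreviate $\Phi_{G_S}$ to $\Phi_S$. For two subgroups, define
$$
p(H,K)=\frac{|HK\cap KH|}{|HK|}.
$$
The following two lemmas are contained in, or immediate from, [NP26, Sec. 2].

**Lemma 2.1.** *Let $H,K\le L\le G$ be subgroups.*

1. *$\Phi_H\Phi_K$ is the uniform distribution on $HK$, and $|HK|=|H||K|/|H\cap K|$.*
2. *$\Phi_H\Phi_K\le\frac{|L|}{|HK|}\Phi_L$.*
3. *$\Phi_Hz\Phi_K=\Phi_H\Phi_K$ for every $z\in HK$.*

*Proof.* Each element of $HK$ has $|H\cap K|$ factorizations, which gives (1). Part (2) follows from $HK\subseteq L$. Part (3) follows from $\Phi_Hh=\Phi_H$ and $k\Phi_K=\Phi_K$. ∎

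**Lemma 2.2.** *Let $H,K\le G$ be subgroups.*

1. *$\tau(\Phi_H\Phi_K)=1/|HK|$ and $\tau(\Phi_H\Phi_K\Phi_H\Phi_K)=p(H,K)/|HK|$.*
2. *If $L\le L'$ are subgroups, then $\tau(\Phi_K\Phi_H\Phi_K\Phi_L)\ge\tau(\Phi_K\Phi_H\Phi_K\Phi_{L'})$.*
3. *If $H,K\le L$, then $p(H,K)\ge|HK|/|L|$.*

*Proof.* Part (1) follows from Lemma 2.1(1) and $(HK)^{-1}=KH$.

The averaging operators are orthogonal projections. Hence $\Phi_K\Phi_H\Phi_K$ and $\Phi_L-\Phi_{L'}$ are positive semidefinite, and their product has nonnegative trace. This gives (2).

For (3), apply (2) to $H\le L$ to get
$$
p(H,K)/|HK|\ge\tau(\Phi_K\Phi_H\Phi_K\Phi_L)=\tau(\Phi_L)=1/|L|.\qquad∎
$$

For subgroups, Lemma 2.1(1) gives the dictionary
$$
2^{I(i:j|S)}=\frac{|G_S|}{|G_{iS}G_{jS}|},\qquad
2^{\Box}=2^{d_1+d_2}\frac{|G_3G_4|}{|G_1G_2|}. \tag{2.1}
$$
In particular, $I(i:j|S)=0$ means that $G_S=G_{iS}G_{jS}$. We also use that all marginal and conditional laws of a group-characterizable tuple are uniform on their supports.

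## 3 The proof of the conditional inequalities

Two lemmas cover the seven cases of Theorem 1.1 that do not follow from Shannon's inequalities.

**Lemma 3.1.** *If $G_4\subseteq G_1G_2$, then $\Box\ge0$.*

*Proof.* By Lemma 2.1(2) and (2.1),
$$
\Phi_3\Phi_4=\Phi_3\Phi_{13}\Phi_{14}\Phi_4\le2^{d_1}\Phi_3\Phi_1\Phi_4.
$$
Likewise $\Phi_4\Phi_3\le2^{d_2}\Phi_4\Phi_2\Phi_3$. Multiplying these inequalities and taking traces gives
$$
\frac1{|G_3G_4|}\le2^{d_1+d_2}\,\tau(\Phi_3\Phi_1\Phi_4\Phi_2).
$$
The hypothesis and Lemma 2.1(3) give $\Phi_1\Phi_4\Phi_2=\Phi_1\Phi_2$. The last trace is therefore an average of coefficients of $\Phi_1\Phi_2$, so it is at most $1/|G_1G_2|$. Now apply (2.1). ∎

The second lemma is an argument about supports, in the spirit of [KRV18].

**Lemma 3.2.** *If $I(1:3|4)=0$ for subgroups, then $I(1:3)\le d_2+I(1:2)$.*

*Proof.* We have $G_4=G_{14}G_{34}$, and hence $G_1G_4G_3=G_1G_3$. The probability distribution $\nu=\Phi_1\Phi_{24}\Phi_{23}$ is therefore supported on $G_1G_3$. It also satisfies $\nu\le2^{d_2}\Phi_1\Phi_2$. Summing its coefficients gives
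$$
1\le2^{d_2}|G_1G_3|/|G_1G_2|,
$$
which is the claim. ∎

*Proof of Theorem 1.1.* The chain rule gives the five standard forms of Ingleton's expression [MS95]:
$$
\begin{aligned}
\Box+I(3:4)&=I(3:4|1)+I(3:4|2)+I(1:2),\\
\Box+I(1:3)&=I(1:3|4)+I(3:4|2)+I(1:2),\\
\Box+I(1:3|2)&=I(1:3|4)+I(3:4|2)+I(1:2|3),\\
\Box+I(1:3|24)&=I(1:3|4)+I(3:4|12)+I(1:2|3),\\
\Box+I(1:2|34)&=I(1:2|4)+I(3:4|12)+I(1:2|3).
\end{aligned}
$$
The right-hand sides are nonnegative, and $\Box$ is invariant under $1\leftrightarrow2$ and $3\leftrightarrow4$. These identities therefore settle $1+4+4+4+1=14$ cases.

Each of $I(1:2)=0$ and $I(1:2|4)=0$ implies $G_4\subseteq G_1G_2$, so Lemma 3.1 applies. The case $I(1:2|3)=0$ is symmetric. Lemma 3.2 and the second identity settle $I(1:3|4)=0$ and its three symmetric images. This accounts for all 21 cases.

For the last assertion we use the example of [MH09]. Let $G$ be the symmetric group on $\mathbb F_5$, with the following subgroups:

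- $G_1$ and $G_2$ are the centralizers of $x\mapsto4-x$ and $x\mapsto1-x$;
- $G_3$ consists of the even permutations preserving $\{1,4\}$;
- $G_4$ is the affine group.

Their orders are
$$
|G_1|=|G_2|=8,\quad|G_3|=6,\quad|G_4|=20,
$$
$$
|G_{13}|=|G_{23}|=|G_{34}|=2,\quad|G_{14}|=|G_{24}|=4,
$$
and $G_{12},G_{134},G_{234}$ are trivial. Thus $I(3:4|1)=I(3:4|2)=I(3:4|12)=0$, while $\Box=\log(120/128)<0$. ∎

## 4 The proof of the gap for group codes

We build a network that forces the entropies of example (1.1). The use of auxiliary keys to enforce upper bounds on entropies follows Chan and Grant [CG08].

The messages are $M_1,M_2$ of rate 1 and $K_3,K_4$ of rate $\eta$. Write $M=(M_1,M_2)$. Throughout this section, $i\in\{1,2\}$ and $j\in\{3,4\}$. The edges of finite capacity are as follows.

| Symbol | Information at the tail | Capacity |
|---|---|---|
| $W$ | $M$ | $3/2$ |
| $Y_j$ | $W$ | $\eta$ |
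| $E_j$ | $M$ | $2-\eta$ |
| $F_{ij}$ | $M$ | $1/2$ |
| $C_j$ | $M,K_j$ | $\eta$ |

There are ten sinks, with inputs and demands
$$
(Y_3,Y_4,M_i)\to M,\qquad(C_j,Y_j)\to K_j,
$$
$$
(C_j,M_i,F_{ij})\to K_j,\qquad(C_j,K_j,E_j)\to M.
$$
Messages and symbols reach the nodes that use them through links of unlimited capacity.

**Lemma 4.1.** *This network has codes with arbitrarily small positive overhead.*

*Proof.* Let $t=n$ be divisible by 4. Take $M_i\in\mathbb F_2^n$ and $K_j\in\mathbb Z_m$, where $m=\lceil2^{\eta n}\rceil$.

Let $T$ be the set of pairs $(u_1,u_2)\in\mathbb F_2^n\times\mathbb F_2^n$ in which each of the four bit patterns occurs in exactly $n/4$ coordinates. This is the largest type class, so $|T|\ge4^n/(n+1)^3$.

If we choose $2n(n+1)^3$ random translates of $T$, the expected number of uncovered pairs is at most $4^ne^{-2n}<1$. Fix a choice $T+z_s$ that covers all pairs. Given $M$, let $s$ be the first index with $(u_1,u_2)=M+z_s\in T$. We append $s$ to every symbol, at a cost of $O(\log n)$ bits.

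Let $y_3$ and $y_4$ be the coordinatewise maximum and minimum of $u_1,u_2$. Besides $s$, the symbols carry the following.

- $W$ carries $(y_3,y_4)$, which has at most $2^{3n/2}$ possible values.
- $Y_j$ carries $y_j$, which has $\binom n{n/4}\le2^{\eta n}$ possible values. We number these by elements of $\mathbb Z_m$.
- $E_j$ specifies $(u_1,u_2)$ given $y_j$. There are at most $3^{3n/4}=2^{(2-\eta)n}$ possibilities.
- $F_{ij}$ carries the $n/2$ bits of $y_j$ in the coordinates where $u_i$ does not determine them.
- $C_j$ carries the sum of $K_j$ and the number of $y_j$, modulo $m$.

Every sink can decode, since $u_1+u_2=y_3+y_4$ and $(s,M_i)$ determines $u_i$. The overhead is $O(\log n/n)$. ∎

*Proof of Theorem 1.2.* It remains to consider a group code with overhead $\varepsilon$. Divide all entropies by $t$.

Let $Z$ be either $Y_j$ or $(M_i,F_{ij})$. Then $Z$ is independent of $K_j$, and $(C_j,Z)$ determines $K_j$. Hence
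$$
H(C_j\mid Z,K_j)=H(C_j\mid Z)-H(K_j)\le\varepsilon\eta.
$$
The sink with inputs $(C_j,K_j,E_j)$ gives
$$
H(C_j\mid K_j)\ge H(M)-H(E_j)\ge\eta-\varepsilon(2-\eta).
$$
We apply the Shannon-type inequality $H(C)\le I(Z:Z')+H(C|Z)+H(C|Z')$ conditionally on $K_j$. Since $K_j$ is independent of $M$, this yields
$$
I(Y_j:M_iF_{ij})\ge\eta-\varepsilon(2+\eta).
$$
Subtracting $H(F_{ij})\le(1+\varepsilon)/2$, we obtain
$$
I(Y_j:M_i)\ge\eta-\tfrac12-\varepsilon\left(\tfrac52+\eta\right).
$$

We also have $H(Y_3Y_4\mid M_i)\ge1$ and $H(Y_3Y_4)\le H(W)$. For the quadruple $(M_1,M_2,Y_3,Y_4)$, it follows that
$$
\begin{aligned}
\Box&=H(Y_3)+H(Y_4)+H(Y_3Y_4)-\sum_{i,j}I(Y_j:M_i)-\sum_iH(Y_3Y_4\mid M_i)\\
&\le\tfrac32-2\eta+\varepsilon\left(\tfrac{23}2+6\eta\right).
\end{aligned}
$$
This quadruple is group-characterizable and $I(M_1:M_2)=0$, so Theorem 1.1 gives $\Box\ge0$. Therefore
$$
\varepsilon\ge\frac{4\eta-3}{23+12\eta}=0.0074\ldots\qquad∎
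$$

## 5 The proof of the halved inequality

In this section $(i,j,k)$ is any ordering of $\{1,3,4\}$, so that $d_i=I(j:k|i)$. We work with subgroups and put
$$
p_i=p(G_i,G_{jk}).
$$
The first step bounds the failure of Ingleton's inequality by each $p_i$. For $i=3,4$ this is implicit in [NP26]. The following proof treats all three indices at once.

**Lemma 5.1.** *We have $\Box\ge\log p_i$.*

*Proof.* Let $f_1,f_3,f_4$ be nonnegative functions of $X_1,X_3,X_4$, respectively. Write $\mathbb E_2$ for conditional expectation given $X_2$.

Given $X_2$, the variable $X_1$ is uniform on a fraction $2^{-I(1:2)}$ of its values. Similarly, $(X_3,X_4)$ is uniform on a fraction $2^{-d_2}$ of the product of its two conditional supports. Thus
$$
\mathbb E_2f_1^2\le2^{I(1:2)}\,\mathbb Ef_1^2,\qquad
\mathbb E_2(f_3^2f_4^2)\le2^{d_2}\,(\mathbb E_2f_3^2)(\mathbb E_2f_4^2).
$$
Two applications of Cauchy–Schwarz give
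$$
(\mathbb Ef_1f_3f_4)^2
\le\Bigl(\mathbb E\sqrt{\mathbb E_2f_1^2\;\mathbb E_2(f_3^2f_4^2)}\Bigr)^2
\le2^{I(1:2)+d_2}\,\mathbb Ef_1^2\,\mathbb Ef_3^2\,\mathbb Ef_4^2. \tag{5.1}
$$
The resulting bound is symmetric in the three functions.

Let $f_j$, $f_k$ and $F$ be the indicators of $G_iG_j$, $G_iG_k$ and $G_iG_{jk}$, respectively. Put
$$
f_i=\mathbb E[F\mid X_i]=|G_iG_{jk}|\,\Phi_i\Phi_{jk}\Phi_i.
$$
Since $f_jf_k\ge F$, Lemma 2.2(1) gives
$$
\mathbb Ef_if_jf_k\ge\mathbb Ef_iF=\mathbb Ef_i^2=p_i\frac{|G_iG_{jk}|}{|G|}=p_i\,2^{-I(i:jk)}.
$$
We also have $\mathbb Ef_j^2=2^{-I(i:j)}$ and $\mathbb Ef_k^2=2^{-I(i:k)}$. Substitution in (5.1) yields
$$
\log p_i\le I(1:2)+d_2-\bigl(I(i:j)+I(i:k)-I(i:jk)\bigr).
$$
The expression in parentheses is symmetric in $i,j,k$ and equals $I(3:4)-d_1$. The right-hand side is therefore $\Box$. ∎

The gain over (ZY) comes from bounding a product of two of the $p$'s, rather than each one separately.

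**Lemma 5.2.** *We have $p_jp_k\ge2^{-4d_i-d_j-d_k}$.*

*Proof.* Put $x=\Phi_j\Phi_{ik}$ and $y=\Phi_{ij}\Phi_k$. The distribution $\Phi_{ik}\Phi_{ij}$ assigns mass $p(G_{ij},G_{ik})$ to $G_{ij}G_{ik}$. By Lemma 2.2(3) with $L=G_i$, this mass is at least $2^{-d_i}$.

Every $z\in G_{ij}G_{ik}$ satisfies $\Phi_jz\Phi_k=\Phi_j\Phi_k$. Hence, coefficientwise,
$$
xy\ge2^{-d_i}\Phi_j\Phi_k.
$$
We sum the squares of the coefficients, then apply Cauchy–Schwarz and Lemma 2.2(1):
$$
\frac{2^{-2d_i}}{|G_jG_k|}
\le\tau(x^*x\,yy^*)
\le\sqrt{\tau\bigl((x^*x)^2\bigr)\,\tau\bigl((yy^*)^2\bigr)}
=\sqrt{\frac{p_j\,p_k}{|G_jG_{ik}|\,|G_{ij}G_k|}}.
$$
By the product formula,
$$
|G_jG_{ik}|=2^{-d_k}|G_jG_k|,\qquad|G_{ij}G_k|=2^{-d_j}|G_jG_k|.
$$
Squaring and rearranging proves the claim. ∎

To retain the product sets, we use the following form of [NP26, Lemmas 3.1 and 3.2].

**Lemma 5.3.** *We have $\theta\,2^\Box\ge p_3$ and $\theta'\,2^\Box\ge p_4$.*

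*Proof.* Let $\nu=\Phi_{13}\Phi_{14}\Phi_{23}\Phi_{24}$. Then $\nu\le2^{d_1+d_2}\Phi_1\Phi_2$. By (2.1), the mass of $\nu$ on $G_3G_4$ is at most $\theta\,2^\Box$.

The set $G_3G_4$ is invariant under $G_{13}$ on the left and $G_{24}$ on the right. It therefore has the same mass under $\nu$ as under $\Phi_{14}\Phi_{23}$. The mass of the latter distribution on the subset $G_3G_{14}$ is
$$
|G_3G_{14}|\,\tau(\Phi_{14}\Phi_3\Phi_{14}\Phi_{23})\ge|G_3G_{14}|\,\tau(\Phi_{14}\Phi_3\Phi_{14}\Phi_3)=p_3,
$$
by Lemma 2.2. The second claim follows on exchanging 3 and 4. ∎

*Proof of Theorem 1.3.* For subgroups, Lemmas 5.1 and 5.2 give
$$
2\Box\ge\log(p_jp_k)\ge-4d_i-d_j-d_k.
$$
The Chan–Yeung theorem extends this to all finite-valued random variables, proving (1.2). Lemmas 5.3 and 5.2 give
$$
\theta\theta'\,2^{2\Box}\ge p_3p_4\ge2^{-4d_1-d_3-d_4},
$$
which is (1.3). ∎

## 6 The proofs of the limitations

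*Proof of Theorem 1.4.* For (1), fix a point $P$ on a line $\ell$ in the projective plane over $\mathbb F_q$. Let $G=\mathrm{GL}_3(\mathbb F_q)$. Let $G_2=G_3$ be the stabilizer of $P$, and let $G_1=G_4$ be the stabilizer of $\ell$. Then
$$
\Box=d_1=d_4=0,\qquad d_3=\log(q+1),\qquad\theta'=1.
$$
An element $g$ lies in $G_3G_4$ exactly when $P\in g\ell$, and in $G_4G_3$ exactly when $gP\in\ell$. There are $(q+1)^2$ flags whose line contains $P$, and $2q+1$ of them have their point on $\ell$. Thus $\theta=(2q+1)/(q+1)^2$, and the hypothesis gives
$$
\alpha_3\log(q+1)\ge\tfrac12\log\frac{(q+1)^2}{2q+1}.
$$
Letting $q\to\infty$ yields $\alpha_3\ge1/2$. Exchanging 3 and 4 yields $\alpha_4\ge1/2$.

For (2), the Chan–Yeung theorem shows that $D\ge0$ for all finite-valued random variables. We first use a member of the four-atom family studied in [DFZ11]. Let $(X_1,X_2)$ take the values $00,11,01,10$ with probabilities $\frac13,\frac13,\frac16,\frac16$. Let $X_3,X_4$ be the maximum and minimum. With $h=\log3-\frac23$, the relevant entropies are
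$$
H(X_1)=1,\qquad H(X_3)=H(X_4)=h,\qquad H(X_{34})=\log3,
$$
$$
H(X_{13})=H(X_{14})=H(X_{23})=H(X_{24})=1+\tfrac h2,
$$
$$
H(X_{12})=H(X_{134})=H(X_{234})=1+h.
$$
Hence $\Box=-\log\frac98$, $d_1=0$ and $d_3=d_4=\frac12\log\frac43$. This gives the first bound.

For the second bound, note that $D$ is a linear combination of conditional mutual informations, so it is balanced. By [Cha03, Thm. 2], a balanced inequality that is valid for discrete variables is also valid for differential entropies. It therefore holds with $H(X_S)$ replaced by $\frac12\log[S]$, where $[S]$ denotes a principal minor of a positive definite matrix. See [BB26] for sharp Gaussian bounds on related expressions.

Take the Gram matrix of
$$
v_1=(1,1,0),\quad v_2=(1,0,1),\quad v_3=(1,1,1),\quad v_4=(5,1,1).
$$
The minors that occur in $D$ are
$$
[1]=2,\quad[3]=3,\quad[4]=27,\quad[12]=3,\quad[34]=32,
$$
$$
[13]=[23]=2,\quad[14]=[24]=18,\quad[134]=[234]=16.
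$$
They are all positive, so the inequality applies to this semidefinite matrix by continuity. We find
$$
2\Box=-\log\tfrac32,\qquad2d_1=\log\tfrac98,\qquad2d_3=2d_4=\log\tfrac43,
$$
which gives the second bound. ∎

*Proof of Theorem 1.5.* The definition of a copy determines the joint law. We may realize it by taking $R=gkG_2$, with $k\in G_1$ uniform and independent of $g$. Put $\psi=\Phi_2\Phi_1\Phi_2$. Then
$$
\Pr[X_2=xG_2,\ R=yG_2]=\frac{|G_2|^2}{|G|}\,\psi(x^{-1}y).
$$
If the tuple is group-characterizable, then $(X_2,R)$ is uniform on its support. The probability distribution $\psi=\psi^*$ is then constant on its support, which contains $e$. Consequently
$$
\tau(\psi^2)=\sum_z\psi(z)^2=\psi(e)=\tau(\psi).
$$
By Lemma 2.2(1), this says that $p(G_1,G_2)=1$, that is, $G_1G_2=G_2G_1$.

Conversely, suppose that $L=G_1G_2$ is a subgroup, and let $m=[L:G_2]$. Given $g$, the variable $R$ is uniform on the $m$ cosets of $G_2$ inside $gL$. After relabelling, $R$ consists of $gL$ and an independent uniform element of $\mathbb Z_m$. The tuple is therefore realized in $G\times\mathbb Z_m$ by the subgroups $G_1\times\mathbb Z_m$, $G_2\times\mathbb Z_m$, $G_3\times\mathbb Z_m$ and $L\times\{0\}$. ∎

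The usual proof of (ZY) copies $X_1$ over $X_3X_4$. By Theorem 1.5, this step stays within finite groups only if $p_1=1$. In that case Lemma 5.1 already gives $\Box\ge0$, and no correction is needed.
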